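# Playing ω-Regular Pushdown Games in a Hurry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fridman and Zimmermann showed that a pushdown parity game can be stopped once a score, counted along the stairs of the play, reaches an exponential threshold. We study this threshold for every fixed nontrivial $\omega$-regular winning condition $W$. From a deterministic parity automaton for $W$ we compute an integer $D$, and we prove that a threshold of $O(n\cdot|\Gamma|\cdot D^n)$ suffices for games with $n$ states and stack alphabet $\Gamma$. If $W$ has a neutral color, then this base is exact: some games with polynomially many stack symbols need a threshold of $D^{n-o(n)}$. For such $W$, solving pushdown games takes time $D^{\Theta(n)}$ up to polynomial factors, without any complexity-theoretic assumption. For Muller conditions, $D$ is one more than the number of levels of the Zielonka tree. For generalized reachability, it is one less than a Dedekind number.

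## 1 Introduction

McNaughton proposed that a referee should stop an infinite game after finitely many moves and name the winner [13]. His referee keeps scores, which count how often a play has repeated behavior favorable to one player. She stops the play when a score reaches a threshold. The threshold must be high enough that the winner of the infinite game also wins the finite one. For Muller games on finite graphs, with scores for sets of vertices, Fearnley and Zimmermann proved that three is enough [8].

Fridman and Zimmermann took this program to infinite graphs [9]. They considered parity games on pushdown graphs and counted scores only along stairs, the positions below which the stack has not dropped since. For $n$ states and $d$ colors, their upper bound on the threshold grows like $2^{dn}$, and their lower bound is exponential in $\sqrt[3]{n}$. Hague et al. extended the upper bound to collapsible pushdown systems and used it to reduce parity games to safety games [10].

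These results concern parity conditions, whereas McNaughton was interested in conditions that require memory. Any $\omega$-regular condition can be handled by taking a product with a parity automaton. However, this puts the size of the automaton into the exponent, and it does not reveal which feature of a condition makes a game long.

We identify this feature. Fix an $\omega$-regular condition $W$ that is neither empty nor universal. We build a forest of ordered automata for $W$ and define the *base* $D$ by counting their upward closed sets. We prove the following.

1. In a pushdown game with $n$ states and stack alphabet $\Gamma$, the winner can keep the opponent's score within $O(n\cdot|\Gamma|\cdot D^n)$.
2. If $W$ has a neutral color, then some games with $n$ states and polynomially many stack symbols need a threshold of $D^{n-o(n)}$.
3. The games can be solved in time $D^{O(n)}$, up to polynomial factors. If $W$ has a neutral color, then time $D^{\Omega(n)}$ is necessary. The constants in these two exponents do not depend on $W$.

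Multiplicative constants depend on $W$, and we do not optimize them. Some values of the base are as follows.

| Condition | Base $D$ |
|---|---|
| parity with $d\ge2$ colors | $d+1$ |
| Muller, Zielonka tree with $h\ge 2$ levels | $h+1$ |
| visit each of $r$ targets infinitely often | $3$ |
| visit each of $r$ targets at least once | the $r$-th Dedekind number minus one |

The first row closes the gap left in [9] when the number of colors is fixed and the stack alphabet is polynomial. The last two rows show that the base does not follow topological complexity. It is constant for the infinitary condition and doubly exponential in $r$ for the finitary one.

As in [9], the upper bound goes through Walukiewicz's reduction [16]. There, a player predicts for each return state what may happen before the return. We show that the winner only needs predictions with at most $D$ different entries. This follows from a statement about strategies on arbitrary game graphs, which is the main part of the proof. For the lower bound, we use each return state as a register with $D$ values.

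Several ingredients come from earlier work. The forest combines the alternating cycle decomposition [3] with the safe-language minimization of Abu Radi and Kupferman [1], and it is a variant of the layered automata of Casares, Löding and Walukiewicz [4]. Layerwise comparison of safe languages appears in [5]. Our strategies follow the recursion of Zielonka [17], use the oldest-run-first rule known from [11], and are presented in the spirit of universal graphs [14]. That $d+1$ predictions per exit suffice for parity conditions is known, see e.g. [15]. Challenging a computation logged on the stack is the usual method for pushdown lower bounds [16]. What is new is the order that determines $D$, together with the matching bounds.

Section 2 fixes notation, and Section 3 defines the finite-time games. Section 4 defines the base, and Section 5 constructs the strategies. We prove the upper bounds in Section 6 and the lower bounds in Section 7.

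## 2 Preliminaries

### 2.1 Games

A game graph $G=(V,V_0,V_1,E,v_{\rm in})$ is a countable directed graph without dead ends, in which Player $i$ moves from the vertices in $V_i$. A coloring $\mathrm{col}\colon V\to C$ maps into a finite set. For a path $\rho$ and positions $t\le t'$, let $\mathrm{col}(t,t']$ be the word of colors of $\rho(t+1),\dots,\rho(t')$. Player 0 wins a play if its color sequence, without the color of the first vertex, belongs to $W\subseteq C^\omega$. All games below are Borel and hence determined [12]. Parity games are positionally determined [7].

Throughout, $W$ is $\omega$-regular and $\emptyset\ne W\ne C^\omega$. We fix two descriptions of it.

- $\mathcal A$ is a deterministic automaton for $W$ with priorities on transitions and only reachable states. It accepts if the least priority seen infinitely often is even.
- $\varphi\colon C^+\to M$ is a morphism onto a finite semigroup that recognizes $W$. That is, whether $u_1u_2\cdots\in W$ depends only on $\varphi(u_1),\varphi(u_2),\dots$

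The *residuals* of $W$ are the languages $u^{-1}W=\{w\mid uw\in W\}$. We write $\mathbf 0=\emptyset$ and $\mathbf 1=C^\omega$, and we call these two languages trivial. A color $\circ$ is *neutral* if inserting finitely many copies of $\circ$ before each letter of an infinite word never changes membership in $W$. For example, the largest color of a parity condition is neutral.

### 2.2 Pushdown Game Graphs

A pushdown system has a finite set $Q$ of states, a nonempty stack alphabet $\Gamma$, and a bottom symbol $\bot$ that is never written or removed. A transition reads the state and the top symbol, changes the state, and replaces the top symbol by zero, one or two symbols. It is called a pop, skip or push, respectively. We assume that some transition is always enabled.

A *pushdown game* is played on the configurations $(q,\gamma)\in Q\times\Gamma^*\bot$, starting from $(q_{\rm in},\bot)$. The owner and the color of a configuration are those of its state. We write $n=|Q|$.

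## 3 Finite-Time Pushdown Games

A position of a finite or infinite path is a *stair* if no later position of the path has smaller stack height.

**Definition 1 (Scores).** Player $i$ has *score at least* $k\ge1$ after a finite path if the path has stairs $t_0<\dots<t_k$ such that

- all values $\varphi(\mathrm{col}(t_{j-1},t_j])$ equal the same idempotent, and
- the word $\mathrm{col}(0,t_0]\cdot\mathrm{col}(t_0,t_1]^\omega$ is won by Player $i$.

Since $\varphi$ recognizes $W$, the second requirement can equally be checked on any two of the stairs.

For a parity condition, let $\varphi(u)$ be the least color of $u$. We then obtain the stair-scores of [9], except that the initial vertex is not counted. For a Muller condition, let $\varphi(u)$ be the set of colors of $u$. We then obtain McNaughton's scores, evaluated along stairs.

**Lemma 2.** The winner of an infinite play has unbounded score on its prefixes.

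*Proof.* The play has infinitely many stairs. By Ramsey's theorem, there is an infinite set of them on which $\varphi(\mathrm{col}(t,t'])$ is constant, and this value is idempotent. The word in Definition 1 then has the same winner as the play. ∎

For a pushdown game $\mathcal G$, the *finite-time game* $\mathcal G_k$ stops as soon as a player has score $k$, and this player wins. Ties may be resolved by any rule. By Lemma 2 and König's lemma, $\mathcal G_k$ is played on a finite tree. The *threshold* of $\mathcal G$ is the least $k_0$ such that the winner of $\mathcal G$ wins $\mathcal G_k$ for all $k\ge k_0$.

## 4 The Base of a Winning Condition

### 4.1 Components

We build a finite forest of *components*. A component $K$ is a strongly connected partial deterministic automaton, and it belongs to one of the players. It comes with a strongly connected subautomaton $\Lambda_K$ of $\mathcal A$ and a surjection $\kappa_K\colon\Lambda_K\to K$. This map commutes with transitions, and $z$ has an $a$-transition in $\Lambda_K$ exactly if $\kappa_K(z)$ has one in $K$.

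A *loop* is a strongly connected subautomaton of $\mathcal A$ with at least one transition. It belongs to Player $i$ if its least priority has parity $i$. The owner of $K$ is the owner of $\Lambda_K$, and is arbitrary if $K$ has no transitions.

**Roots.** The roots are the strongly connected components of the automaton of nontrivial residuals. For a root $K$, restrict $\mathcal A$ to the states whose language lies in $K$. Let $\Lambda_K$ be a bottom strongly connected component of this restriction, and let $\kappa_K$ map a state to its language.

**Children.** Let $K$ belong to Player $i$. Consider the maximal loops $\Lambda\subseteq\Lambda_K$ among those of Player $1-i$. For a state $z$ of $\Lambda$, form the pair $(\kappa_K(z),S)$, where $S$ is the set of finite words readable from $z$ within $\Lambda$. Give these pairs the transitions
$$(p,S)\,a=(pa,\;a^{-1}S)\qquad\text{for }a\in S.$$
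The pairs of each $\Lambda$ form a strongly connected automaton. Call a pair $(p,S)$ *maximal* if none of these loops yields a pair $(p,S')$ with $S\subsetneq S'$. The children of $K$ are those automata that contain a maximal pair, each with one loop from which it arose.

The least priority increases from parent to child, so the forest is finite. A state $s=(p,S)$ of a child of $K$ is a *track over* $p$. A word *kills* $s$ if it is not in $S$. We put $\mathrm{res}(p)=p$ for a residual $p$, and $\mathrm{res}(s)=\mathrm{res}(p)$ for a track $s$ over $p$. Thus $\mathrm{res}(\kappa_K(z))$ is the language of $z$. An infinite word is *won by Player 0 from* $p$ if it lies in $\mathrm{res}(p)$, and by Player 1 otherwise.

**Lemma 3.** Let $K$ belong to Player $i$, and let $p\in K$.

(a) Suppose that an infinite word $w$ is readable in $K$ from $p$ and is won by Player $1-i$ from $p$. Then $w=uw'$, where no prefix of $w'$ kills a certain track over $pu$.

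(b) For every track $s$ over $p$, some word leads from $s$ to $s$, and either kills or sends to $s$ each track over $p$.

(c) If $K$ has a transition, then some nonempty word leads from $p$ to $p$ and kills every track over $p$.

*Proof.* (a) Read $w$ in $\Lambda_K$ from a preimage of $p$. The transitions used infinitely often form a loop of Player $1-i$, which lies in a maximal such loop. Hence a suffix of $w$ is readable from some pair. Replace this pair by a maximal pair over the same state whose language includes its own.

(b) Let $s_0$ be a maximal pair in the child containing $s$. Among the words leading from $s$ to $s_0$, choose one that minimizes the number of distinct surviving images of tracks over $p$. Suppose that some image $s'$ differs from $s_0$. By maximality, some word readable from $s_0$ kills $s'$. Extending this word to a cycle on $s_0$ contradicts minimality. So $s_0$ is the only image, and we append a word leading from $s_0$ to $s$.

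(c) Treat the states $z\in\kappa_K^{-1}(p)$ one after another. Each time, extend the current word so that the run from $z$ uses a transition of least priority in $\Lambda_K$. The word remains readable in $K$, and hence from all these states. Finally, return to $p$. No loop of Player $1-i$ inside $\Lambda_K$ contains such a transition. ∎

### 4.2 Outcomes

We complete each component $K$ to an ordered automaton $O_K\supseteq K$ with a total transition function. Its states are *outcomes*. The outcomes in $E_K=O_K\setminus K$ are *exits*.

For a root $K$, the outcomes are $\mathbf 0$, $\mathbf 1$, and the residuals reachable from $K$. They are ordered by inclusion.

For a child $L$ of $K$, let $O_L=L\uplus O_K$, so that $E_L=O_K$. A letter $a$ that kills a track over $p$ leads to the outcome $pa\in O_K$. The projection $\pi\colon O_L\to O_K$ sends a track over $p$ to $p$ and fixes $O_K$. It commutes with transitions. If $L$ belongs to Player 0, we put $o\le o'$ if $\pi(o)\le\pi(o')$ and, for all $y\in C^*$,
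$$\pi(oy)=\pi(o'y)\ \text{ and }\ oy\in L\quad\Longrightarrow\quad o'y\in L .$$
If $L$ belongs to Player 1, we exchange $o$ and $o'$ in the displayed implication. So staying in $L$ is an advantage for its owner, but the advantage counts only when the projections of the two runs have met.

No transition leads from an exit back into its component. By Lemma 3(c), every outcome other than $\mathbf 0$ and $\mathbf 1$ is reachable from every state of the component.

**Lemma 4.** Let $L$ be a child of $K$.

(a) The relation $\le$ is a partial order on $O_L$ extending that on $O_K$. It is preserved by $\pi$ and by transitions.

(b) An exit $e\in E_K$ compares with $o\in O_L$ exactly as it compares with $\pi(o)$.

(c) For $s\in L$, we have $\pi(s)<s$ if $L$ belongs to Player 0, and $s<\pi(s)$ otherwise.

*Proof.* We argue by induction from the roots. In (a), only transitivity and antisymmetry need an argument. Let $o\le o'\le o''$ and $\pi(oy)=\pi(o''y)$. Then $\pi(o'y)$ lies between these equal outcomes, so all three agree and the two implications compose. If $o\le o'\le o$, then $\pi(o)=\pi(o')$ and the same words keep $o$ and $o'$ in $L$. Hence $o=o'$.

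For (b), note that $oy\in L$ implies $\pi(oy)\in K$, whereas $ey\in E_K$. So the implication is vacuous. Part (c) follows directly from the definition. ∎

In particular, $o\le o'$ implies $\mathrm{res}(o)\subseteq\mathrm{res}(o')$.

**Definition 5 (Base).** A *type* of $K$ is an upward closed subset of $O_K$ that contains $\mathbf 1$ and does not contain $\mathbf 0$. The *base* $D$ is the largest number of types of a component.

Exchanging the players complements $W$, exchanges the owners, and reverses the orders. It leaves $D$ unchanged. We call the resulting statements *dual*. For conditions with a neutral color, Theorems 11 and 16 imply that $D$ does not depend on $\mathcal A$ or on the choices made above.

**Example.** Let $W$ be a Muller condition. There is one root, with one state. Suppose that $K$ has one state, with transitions for the colors in a set $F$. A loop belongs to the player who wins its set of colors. Let $F'\subseteq F$ be a maximal nonempty set won by the opponent of the owner of $K$. A bottom component of the restriction of $\Lambda_K$ to $F'$ shows that there is a pair with language $F'^*$. The language of every pair is contained in one of these. So the forest is the Zielonka tree. By Lemma 4, each $O_K$ is a chain, which gives $D=h+1$ for a tree with $h$ levels.

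Now let $W$ require each of $r$ target colors to occur. The residuals form the lattice of sets of targets. Each root has one state and no children. So $D$ is the number of nonempty upward closed families of subsets of an $r$-element set.

## 5 Guides

In this section, $G$ is an arbitrary game graph. We describe winning strategies by promises of the form "if the next colors spell $u$, then the play will be in the set $\sigma(u)$". Each promise will distinguish at most $D$ classes of vertices.

A *valuation* on $O_K$ or $E_K$ is a monotone map $X$ from outcomes to subsets of $V$ with $X(\mathbf 0)=\emptyset$ and $X(\mathbf 1)=V$. Two vertices are in the same *$X$-class* if they lie in the same sets $X(o)$. For a valuation on $O_K$, each set $\{o\mid v\in X(o)\}$ is a type. So there are at most $D$ classes.

A valuation $Y$ on $E_K$ has a least and a greatest extension to $O_K$:
$$Y^-(o)=\bigcup_{e\in E_K,\ e\le o}Y(e),\qquad Y^+(o)=\bigcap_{e\in E_K,\ o\le e}Y(e).$$
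Let $X$ be a valuation on $O_K$ extending $Y$, and let $L$ be a child of $K$. Since $E_L=O_K$, the maps $X^-$ and $X^+$ are defined on $O_L$. Lemma 4 gives
$$Y^-(\pi o)\subseteq X^-(o)\subseteq X(\pi o)\subseteq X^+(o)\subseteq Y^+(\pi o).\tag{1}$$
It also gives $X^+(o)=X(\pi o)$ if $L$ belongs to Player 1.

The game $G(K,Y)$ has positions $(v,o)\in V\times O_K$. A move from $v$ to $v'$ leads to $(v',o\,\mathrm{col}(v'))$. Player 0 wins as soon as $v\in Y^-(o)$, and Player 1 wins as soon as $v\notin Y^+(o)$. In particular, the game stops at every exit. An infinite play from $(v,o)$ is won by Player 0 if its colors lie in $\mathrm{res}(o)$. Let $\mathrm{Win}_{K,Y}(o)$ be the set of $v$ such that Player 0 wins from $(v,o)$.

**Lemma 6.** $\mathrm{Win}_{K,Y}$ is a valuation extending $Y$.

*Proof.* Let $o\le o'$, and take a path that Player 0 wins from $o$. The two runs remain ordered. So the run from $o'$ is not lost before the run from $o$ stops, and it is won at the latest when that run stops. If neither run stops, use $\mathrm{res}(o)\subseteq\mathrm{res}(o')$. On exits, the winner is given by $Y$. ∎

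For a map $f\colon C\to2^V$, Player 0 can *force $f$ from $v$* if $v'\in f(\mathrm{col}(v'))$ holds for some successor $v'$ when $v\in V_0$, and for all successors when $v\in V_1$.

**Definition 7 (Guide).** Let $X$ be a valuation on $O_K$ extending $Y$. A *guide* for $X$ is a set of *promises* with relations $\sigma\xrightarrow{u}\sigma'$ for $u\in C^+$. A promise $\sigma$ has a state $p_\sigma\in K$ and sets $\sigma(u)\subseteq V$ for $u\in C^+$. It is *ready at* $v$ if Player 0 can force $a\mapsto\sigma(a)$ from $v$. We require:

- **(G1)** $Y^-(p_\sigma u)\subseteq\sigma(u)\subseteq X(p_\sigma u)$.
- **(G2)** If $p\in K$ and $v\in X(p)\setminus Y^-(p)$, then some promise with state $p$ is ready at $v$.
- **(G3)** If $v\in\sigma(u)\setminus Y^-(p_\sigma u)$, then $\sigma\xrightarrow{u}\sigma'$ for some $\sigma'$ that is ready at $v$.
- **(G4)** If $\sigma\xrightarrow{u}\sigma'$, then $p_{\sigma'}=p_\sigma u$, and $\sigma'(u')\subseteq\sigma(uu')$ for all $u'$.
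- **(G5)** If $\sigma_0\xrightarrow{u_1}\sigma_1\xrightarrow{u_2}\cdots$, then $u_1u_2\cdots\in\mathrm{res}(p_{\sigma_0})$.
- **(G6)** For each $\sigma$ there are a descendant $L$ of $K$, possibly $K$ itself, and a valuation $Z$ on $O_L$ extending $Y$, such that every $\sigma(u)$ is a union of $Z$-classes.

Following a guide one move at a time shows that $X\subseteq\mathrm{Win}_{K,Y}$. But a guide gives more than a strategy, because (G3) applies even if no path with colors $u$ leads to $v$.

**Lemma 8.** Let $K$ belong to Player 0, and let $X$ be a valuation on $O_K$ extending $Y$. Assume that $\mathrm{Win}_{L,X}$ has a guide for every child $L$, and that

(i) for $p\in K$, Player 0 can force $a\mapsto X(pa)$ from every $v\in X(p)\setminus Y^-(p)$;

(ii) $X(\pi s)\subseteq\mathrm{Win}_{L,X}(s)$ for every child $L$ and every $s\in L$.

Then $X$ has a guide.

*Proof.* Player 0 tries to kill the oldest track. When she can, she pretends to be in a state below that track until it dies.

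An *entry* is a state $p\in K$ together with a list of all tracks over $p$. To *update* it by a word $u$ with $pu\in K$, apply $u$ to the state and the tracks, delete killed tracks and later duplicates, and append the missing tracks over $pu$. The word $u$ *finishes* the entry if it kills the first track or if the list is empty.

A promise $\sigma$ consists of entries $0,\dots,m$, with states $p_j$ and first tracks $s_j$, such that $p_{j+1}\le s_j$ for $j<m$. Only the last list may be empty. Unless it is, $\sigma$ also contains a promise $\tau$ with state $s_m$ from the guide of the corresponding child. By Lemma 4(c), we have $p_0>\dots>p_m$, and so $m<|K|$. Put $p_\sigma=p_0$ and
$$\sigma(u)=Y^-(p_0u)\ \cup\ \tau(u)\ \cup\bigcup_{j\,:\,u\text{ finishes entry }j}X(p_ju),$$
omitting $\tau(u)$ if there is no $\tau$. By (G1) for $\tau$, we have $\tau(u)\subseteq X^+(s_mu)=X(p_mu)$. Therefore:

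$(\ast)$ The contributions of $\tau$ and of the entries $j,\dots,m$ to $\sigma(u)$ lie in $X(p_ju)$.

This gives (G1). For (G6), take the valuation provided for $\tau$, which extends $X$. If there is no $\tau$, take $X$.

*Completion.* Suppose that we have a sequence of entries as above and a vertex $v\in X(p_m)\setminus Y^-(p_0)$. As long as $s_m$ exists and $v\in X^-(s_m)$, choose $r\in O_K$ with $r\le s_m$ and $v\in X(r)$. Since $r\le p_0$ and $v\notin Y^-(p_0)$, the outcome $r$ is not an exit of $K$. Append an entry with state $r$. The states decrease, so this process ends.

If the last list is now empty, the promise is ready at $v$ by (i). Otherwise, (ii) and (G2) for the child provide a $\tau$ that is ready at $v$. We call this procedure *completing at $v$*. Starting from a single entry, it proves (G2).

*Successors.* Let $v\in\sigma(u)\setminus Y^-(p_0u)$. We obtain $\sigma'$ in one of three ways.

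- **Reset.** The word $u$ finishes some entry. Let $j$ be the least such entry. By $(\ast)$, we have $v\in X(p_ju)$, and so $p_ju\in K$, as above. Discard $\tau$ and the entries after $j$, update the others, and complete at $v$.
- **Extension.** No entry is finished and $v\in X^-(s_mu)$. Discard $\tau$, update all entries, and complete at $v$. This appends at least one entry.
- **Continuation.** Otherwise, $v\in\tau(u)\setminus X^-(s_mu)$. Update all entries, and replace $\tau$ by a $u$-successor that is ready at $v$.

Let $\sigma\xrightarrow{u}\sigma'$ hold if $\sigma'$ arises in this way for some $v$. Then (G3) holds.

For (G4), the first term of the union and the retained unfinished entries contribute the same sets to $\sigma'(u')$ and to $\sigma(uu')$. Consider the other contributions. After a reset at $j$, they lie in $X(p_juu')$ by $(\ast)$, and $uu'$ finishes entry $j$ of $\sigma$. After an extension whose first new state is $r\le s_mu$, they lie in
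$$X(ru')\subseteq X^-(s_muu')\subseteq\tau(uu').$$
After a continuation, apply (G4) to $\tau$.

For (G5), first suppose that an infinite sequence has finitely many resets. Then it has finitely many extensions, since $m<|K|$. By (G5) for the child, a suffix of the word is won by Player 0 from the current $s_m$, and hence from the current $p_0$.

Otherwise, let $j$ be the least index that is reset infinitely often. Eventually entry $j$ is never discarded, so its state follows a run in $K$. A track surviving forever over this run would stay in the list. It would never move backwards, and it would move forwards at every reset at $j$. This is impossible. By Lemma 3(a), the suffix is won by Player 0 from $p_j$, and hence from $p_0$. ∎

**Lemma 9.** For every component $K$ and every valuation $Y$ on $E_K$, the valuation $\mathrm{Win}_{K,Y}$ has a guide.

*Proof.* We prove the statement and its dual together, by induction from the leaves.

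**Case 1: $K$ belongs to Player 0.** We apply Lemma 8 to $X=\mathrm{Win}_{K,Y}$. Condition (i) is immediate. For (ii), Player 0 uses her winning strategy for $G(K,Y)$ in $G(L,X)$. By (1), the former game does not stop before the latter. Every position $(v,o)$ reached satisfies $v\in X(\pi o)\subseteq X^+(o)$, so she does not lose by a stop. She also wins all infinite plays.

**Case 2: $K$ belongs to Player 1.** Define increasing valuations $X_\alpha$ extending $Y$ by ordinal induction. Start with $X_0=Y^-$ and take unions at limits. For $p\in K$, obtain $X_{\alpha+1}(p)$ from $X_\alpha(p)$ by adding

- (A) every $v\in Y^+(p)$ from which Player 0 can force $a\mapsto X_\alpha(pa)$, and
- (B) every $v\in\mathrm{Win}_{L,X_\alpha}(s)$, where $L$ is a child, $s\in L$, and $\pi(s)\le p$.

Both clauses are monotone in $p$. By (1), they only add vertices of $Y^+(p)$. So $X_{\alpha+1}$ is again a valuation.

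Let $X$ be the valuation at which the sequence stabilizes. Closure under (A) says that the complement of $X$ satisfies the dual of (i). Closure under (B) and determinacy give the dual of (ii). By the dual of Lemma 8, Player 1 wins $G(K,Y)$ outside $X$. It remains to construct a guide for $X$, which also shows that $X=\mathrm{Win}_{K,Y}$.

A promise $\sigma$ consists of a state $p\in K$, a stage $\alpha$ of the induction, and optionally a promise $\tau$ from the guide for some $\mathrm{Win}_{L,X_\alpha}$ with $\pi(p_\tau)\le p$. Put
$$\sigma(u)=X_\alpha(pu)\cup\tau(u).$$
We have $\tau(u)\subseteq\mathrm{Win}_{L,X_\alpha}(p_\tau u)\subseteq X_{\alpha+1}(\pi(p_\tau u))$. The second inclusion follows from (B) if $p_\tau u\in L$, and from Lemma 6 otherwise. Hence
$$X_\alpha(pu)\subseteq\sigma(u)\subseteq X_{\alpha+1}(pu).\tag{2}$$
This gives (G1), and (G6) follows as in Lemma 8.

If $pu\in K$, the $u$-successors of $\sigma$ are all promises with state $pu$ and a smaller stage, together with all $(pu,\alpha,\tau')$ such that $\tau\xrightarrow{u}\tau'$. Property (G4) follows from (2) and from (G4) for $\tau$. In an infinite sequence the stage is eventually constant, so (G5) follows from (G5) for a child.

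For (G2), let $\alpha$ be least with $v\in X_{\alpha+1}(p)$. If $v$ was added by (A), then $(p,\alpha)$ is ready at $v$. If it was added by (B), then $v\notin X_\alpha^-(s)$ by (1). So the child provides a $\tau$ that is ready at $v$.

For (G3), if $v\in X_\alpha(pu)$, then the argument for (G2) gives a successor with a smaller stage. Otherwise, $v\in\tau(u)\setminus X_\alpha^-(p_\tau u)$ by (1), and we use (G3) for $\tau$. ∎

We now join the guides of the roots.

**Lemma 10.** If Player 0 wins on $G$ with condition $W$, then there is a set of promises with relations $\xrightarrow{u}$, containing a promise $\sigma_0$ that is ready at $v_{\rm in}$, such that:

(a) If $v\in\sigma(u)$, then $\sigma\xrightarrow{u}\sigma'$ for some $\sigma'$ that is ready at $v$.

(b) If $\sigma\xrightarrow{u}\sigma'$, then $\sigma'(u')\subseteq\sigma(uu')$ for all $u'$.

(c) Every infinite sequence starting in $\sigma_0$ spells a word of $W$.

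(d) For each $\sigma$, there is a partition of $V$ into at most $D$ classes such that every $\sigma(u)$ is a union of classes.

*Proof.* Let $T(p)$ be the winning region of Player 0 for the objective $p$. For a root $K$, let $Y_K$ be the restriction of $T$ to $E_K$. Then $\mathrm{Win}_{K,Y_K}=T$ on $O_K$, because each stop awards the game to a player who can win from there.

Take the union of the guides from Lemma 9 for all roots. Add a promise with state $\mathbf 1$, all of whose sets are $V$, and which is its own successor for every word. For $\sigma$ in the guide of $K$, also let $\sigma\xrightarrow{u}\sigma'$ whenever $p_{\sigma'}\in E_K$ and $p_{\sigma'}\le p_\sigma u$.

Suppose that $v\in T(p)$. As long as $p$ lies in a root $K$ and $v\in Y_K^-(p)$, replace $p$ by an exit $e\le p$ with $v\in T(e)$. This ends at $\mathbf 1$ or at a state to which (G2) applies. It provides $\sigma_0$, and together with (G3) it proves (a).

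For the new transitions, (b) follows from
$$\sigma'(u')\subseteq T(p_{\sigma'}u')\subseteq Y_K^-(p_\sigma uu')\subseteq\sigma(uu').$$
Each new transition leaves a root for good, so a sequence contains only finitely many of them. Thus (G5) gives (c). Finally, (G6) gives (d). ∎

## 6 Main Theorem

For a pushdown game $\mathcal G$ with $n$ states, put
$$N_{\mathcal G}=|\mathcal A|\cdot2^{|M|D}\cdot n\cdot(|\Gamma|+1)\cdot D^n .$$

**Theorem 11.** The winner of $\mathcal G$ has a strategy that keeps the opponent's score below $N_{\mathcal G}$. In particular, the threshold of $\mathcal G$ is at most $N_{\mathcal G}$.

We use the following version $\mathcal G'$ of Walukiewicz's game. A *prediction* is a map $P\colon Q\to2^M$ **with at most $D$ different values**. There are at most $2^{|M|D}D^n$ predictions. For $m\in M$, let $(m^{-1}P)(q)=\{m'\mid mm'\in P(q)\}$. This is again a prediction.

The main vertices of $\mathcal G'$ are triples $[q,A,P]$. The initial vertex is $[q_{\rm in},\bot,P]$ with all sets of $P$ empty. At $[q,A,P]$, the owner of $q$ chooses a transition. Let $q'$ be its target state and $a=\mathrm{col}(q')$.

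- A skip writing $B$ leads to $[q',B,\varphi(a)^{-1}P]$, with label $\varphi(a)$.
- A pop ends the game. Player 0 wins exactly if $\varphi(a)\in P(q')$.
- After a push writing $BB'$, Player 0 chooses a prediction $R$. Player 1 may *enter* $[q',B,R]$, with label $\varphi(a)$. Alternatively, he chooses $q''$ and $m\in R(q'')$ and *jumps* to $[q'',B',(\varphi(a)m)^{-1}P]$, with label $\varphi(a)m$.

Player 0 wins an infinite play if replacing its labels by preimages under $\varphi$ gives a word of $W$.

**Lemma 12.** If Player 0 wins $\mathcal G$, then she wins $\mathcal G'$.

*Proof.* We use Lemma 10. At $[q,A,P]$, Player 0 maintains a configuration $(q,A\gamma)$ and a promise $\sigma$ that is ready there. If $A\ne\bot$, she also maintains the invariant
$$(q'',\gamma)\in\sigma(u)\ \Longrightarrow\ \varphi(u)\in P(q'')\qquad\text{for all }q''\text{ and }u.$$
She starts with $\sigma_0$. By readiness, she can ensure that the next configuration lies in $\sigma(a)$. If the transition is a pop, she wins by the invariant. Otherwise, she chooses $\sigma\xrightarrow{a}\sigma_1$ with $\sigma_1$ ready at the new configuration. After a skip, the invariant is preserved by (b).

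After a push, she announces
$$R(q'')=\{\varphi(u)\mid(q'',B'\gamma)\in\sigma_1(u)\}.$$
By (d), the map $R$ has at most $D$ values. If Player 1 enters, the invariant holds by the definition of $R$. If he jumps with $q''$ and $m$, she picks a word $u$ witnessing $m\in R(q'')$. She then chooses $\sigma_1\xrightarrow{u}\sigma_2$ with $\sigma_2$ ready at $(q'',B'\gamma)$. Two applications of (b) restore the invariant. She wins every infinite play by (c). ∎

*Proof of Theorem 11.* By duality, assume that Player 0 wins $\mathcal G$. Then she wins $\mathcal G'$. Take the product of $\mathcal G'$ with $\mathcal A$, letting $\mathcal A$ read a fixed preimage of each label. This is a parity game with at most $N_{\mathcal G}$ main vertices. Fix a positional winning strategy for Player 0.

We transfer this strategy to $\mathcal G$ as in [9, 16]. For the current path $w$, Player 0 maintains a consistent path $w'$ in the product. Its main vertices correspond, in order, to the stairs of $w$, with the same states and top symbols. The label between consecutive stairs $t<t'$ is $\varphi(\mathrm{col}(t,t'])$. She chooses her transitions according to $w'$.

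A skip is appended to $w'$. A push is appended with Player 1 entering. Now suppose that a pop leads to state $q'$ at position $t'$. Let the matching push lead from position $t$ to $t+1$, with prediction $R$. Since the strategy is winning, the pop satisfies the current prediction. This prediction arose from $R$ by taking quotients by the intervening labels. Hence $\varphi(\mathrm{col}(t+1,t'])\in R(q')$. Player 0 cuts $w'$ back to the choice of $R$ and lets Player 1 make the corresponding jump. This preserves the correspondence.

Suppose that Player 1 reaches score $N_{\mathcal G}$. Then two of the $N_{\mathcal G}+1$ witnessing stairs correspond to the same main vertex of the product. Repeating the cycle between them gives a play that is consistent with the positional strategy. By Definition 1, Player 1 wins this play, a contradiction.

By Lemma 2, the transferred strategy wins $\mathcal G$, and it wins $\mathcal G_k$ for all $k\ge N_{\mathcal G}$. ∎

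**Corollary 13.** For fixed $W$, pushdown games can be solved in time $O\big((n\,|\Gamma|\,D^n)^{c}\big)$, where $c$ is an absolute constant.

*Proof.* Lemma 12 and the transfer above show that $\mathcal G$ and $\mathcal G'$ have the same winner. The product of $\mathcal G'$ with $\mathcal A$ has size polynomial in $n|\Gamma|D^n$, and its number of priorities is fixed. Parity games with $N$ vertices and a fixed number of priorities can be solved in time $O(N^5)$ [2]. ∎

## 7 Lower Bounds

Assume now that $W$ has a neutral color $\circ$. Fix a component $L$ with $D$ types, and let $K_0,\dots,K_h=L$ be the path from its root. Let $\pi_j\colon O_L\to O_{K_j}$ be the composed projection. Choose $b\in L$ and put $b_j=\pi_j(b)$. For each outcome $o\in O_L\setminus\{\mathbf 0,\mathbf 1\}$, fix a word $u_o$ with $bu_o=o$.

We want to store an outcome in the colors of the play and test it later. A single test cannot decide an infinitary condition. So we repeat the tests, and we must ensure that different tests do not interfere with each other.

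A nonempty word $g$ is *good for Player $i$ at depth $j$* if

- $K_j$ belongs to Player $i$ and $b_jg=b_j$, and
- $g$ kills $b_{j+1}$, and it either kills or sends to $b_{j+1}$ every other track over $b_j$.

For $j=h$, the second requirement is that $g$ kills all tracks over $b_h$. Every good word fixes the residual $b_0$.

**Lemma 14.**

(a) Every infinite product of words that are good for Player $i$, at any depths, is won by Player $i$ from $b_0$.

(b) Let $o,o'\in O_L$ with $o\not\le o'$ and $\mathrm{res}(o)\subseteq\mathrm{res}(o')$. Then there is a word $y$ such that $u_oy$ is good for Player 0 and $u_{o'}y$ is good for Player 1.

*Proof.* (a) Let $j$ be the least depth that occurs infinitely often, and discard a prefix containing all factors of smaller depth. The remaining word is readable in $K_j$ from $b_j$. Consider a track over any point of this run. After the next complete factor of depth $j$, it is dead or equal to $b_{j+1}$. Deeper factors fix $b_{j+1}$, and the following factor of depth $j$ kills it. So no track survives, and Lemma 3(a) applies.

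(b) Let $j$ be least with $\pi_j(o)\not\le\pi_j(o')$. Then $j\ge1$. Suppose that $K_j$ belongs to Player 0; the other case is dual. By the definition of the order, some word $y_1$ satisfies
$$\pi_{j-1}(oy_1)=\pi_{j-1}(o'y_1),\qquad\pi_j(oy_1)\in K_j,\qquad\pi_j(o'y_1)\notin K_j.$$
In particular, neither $o$ nor $o'$ is trivial. Extend $y_1$ so that $\pi_j(oy_1)=b_j$. Let $y_2$ be the word of Lemma 3(c) for the state $b_j$, and let $y_3$ be the word of Lemma 3(b) for the track $b_j$ over $b_{j-1}$. Put $y=y_1y_2y_3$.

The word $u_oy$ fixes $b_j$, and it kills all tracks over $b_j$ because of $y_2$. So it is good for Player 0 at depth $j$. The word $u_{o'}y$ fixes $b_{j-1}$, kills $b_j$, and ends with $y_3$. So it is good for Player 1 at depth $j-1$. ∎

For $o\not\le o'$, the *test word* of $(o,o')$ is an ultimately periodic word in $\mathrm{res}(o)\setminus\mathrm{res}(o')$ if this set is nonempty. Otherwise, it is the finite word of Lemma 14(b).

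Fix a word $x$ with $x^{-1}W=b_0$. By duality, we may assume that $x\circ^\omega\notin W$.

For $g\ge1$, group the $g$-tuples of types of $L$ by the sum of their cardinalities, and let $B$ be a largest group. Then
$$|B|\ge D^g/(g\,|O_L|),$$
and any two distinct $U,U'\in B$ satisfy $U_i\not\subseteq U'_i$ for some $i$.

A *program* has finitely many locations and $\ell$ variables ranging over $B$. At a location, it assigns a constant to a variable, branches on the value of a variable, lets a player choose the next location, accepts, or rejects. We require that it first initializes all variables and that all executions terminate. It is *accepting* if Player 0 can force acceptance.

We turn a program into a pushdown game. There is one ordinary state for each player and color. In addition, there are a clearing state and search states $q_{j,i}$ for $1\le j\le\ell$ and $1\le i\le g$, all colored $\circ$. All other finite information is kept in the top stack symbol. Moves have color $\circ$ unless we say that a word is output.

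The game first outputs $x$ and then proceeds in rounds. A round starts at stack height zero and stays above this height until it ends.

1. **Execution.** The program is run from its start, without pops. Each assignment is recorded by a symbol left on the stack. Acceptance outputs a fixed ultimately periodic word in $b_0$, and rejection outputs one outside $b_0$.
2. **Claims.** To branch on variable $j$, Player 0 claims a value $U\in B$. Player 1 either lets the execution continue with $U$, or challenges.
3. **Challenge.** Player 1 chooses $i$ and an outcome $o^*\in U_i\setminus\{\mathbf 1\}$. The word $u_{o^*}$ is output. Then state $q_{j,i}$ pops until the latest assignment to variable $j$ is on top. Let $U'$ be its value.
4. **Dispute.** Player 0 names some $o\in U'_i$, and Player 1 names some $o'\notin U'_i$. Since $U'_i$ is upward closed, we have $o\not\le o'$. The test word of $(o,o')$ is output. If it is finite, the stack is cleared and the next round starts.

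The game has $\ell g+2|C|+1$ states. Its stack alphabet is polynomial in $\ell$, $g$, $|B|$, and the size of the program. The system forgets $o^*$ during the search, and only the colors of the play remember it.

**Lemma 15.** Player 0 wins this game exactly if the program is accepting.

*Proof.* We may disregard inserted neutral colors. Suppose that the program is accepting. Player 0 follows an accepting strategy and makes only true claims. In a dispute we then have $U'=U$, and she names $o=o^*$. Every completed round is good for her. If the last round ends with acceptance or with an infinite test word, she wins by the choice of that word. If there are infinitely many rounds, she wins by Lemma 14(a).

Now let Player 1 challenge exactly the false claims. He chooses $o^*\in U_i\setminus U'_i$, where $U'$ is the true value, and he later names $o'=o^*$. Every completed round is good for him, and he wins after every infinite test word. So he wins unless a correct execution accepts. If the program is not accepting, he can prevent this. ∎

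**Theorem 16.** Let $W$ have a neutral color. For all large $n$, there is a pushdown game with $n$ states and polynomially many stack symbols whose threshold is at least
$$D^{\,n-O(n\log\log n/\log n)}.$$

*Proof.* Let $g=\lceil\log_2n\rceil$ and $\ell=\lfloor(n-2|C|-1)/g\rfloor$, and pad the game with unused states. Then $|B|\le D^g$ is polynomial in $n$, and
$$|B|^\ell\ge D^{g\ell}/(g|O_L|)^\ell=D^{\,n-O(n\log\log n/\log n)}.$$
Take the program that treats its variables as digits in base $|B|$, counts until overflow, and accepts. It has polynomial size and performs at least $|B|^\ell$ assignments. By Lemma 15, Player 0 wins the resulting game $\mathcal G$.

Let Player 1 use the strategy from the proof of Lemma 15. We claim that, until an execution accepts, the score of Player 0 is bounded by a constant independent of $n$. Consider the stairs witnessing her score. Each lies in the initial output of $x$, at the start of a round, or in the current round.

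- At most one is the start of a round. Between two such positions lies a product of words good for Player 1, and he wins its repetition by Lemma 14(a).
- At most one lies in the execution phase of the current round, since $\circ^\omega\notin b_0$.
- In the periodic part of an infinite test word, no two occur at the same point of the period. Otherwise, repeating the segment between them would reproduce the colors of the actual play, which Player 1 wins.
- A position followed by a pop is not a stair. The remaining positions belong to $x$, to $u_{o^*}$, to the choices in the challenge and the dispute, or to the finite part of a test word, or they end the path. There are only boundedly many of these.

This proves the claim.

Put $k=\lfloor|B|^\ell/|M|\rfloor$, which exceeds the constant for large $n$. Some $\varphi(\circ^j)$ with $1\le j\le|M|$ is idempotent. A correct execution contains no pops and outputs only $\circ$. So Player 1 has score $k$ before it accepts. If no execution accepts, then he wins the infinite play and reaches score $k$ by Lemma 2. Hence Player 1 wins $\mathcal G_k$. ∎

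The same games show that Corollary 13 is optimal up to the absolute constant in the exponent.

**Theorem 17.** There is an absolute constant $\varepsilon>0$ with the following property. If $W$ has a neutral color, then no deterministic algorithm solves the pushdown games with condition $W$ in time $D^{\varepsilon n}\cdot(n|\Gamma|)^{O(1)}$.

*Proof.* By the time hierarchy theorem and [6], there is a language outside $\mathrm{DTIME}(2^m)$ that is decided by an always halting alternating machine with $cm$ bits of tape. Here $m$ is the input length and $c$ is an absolute constant.

Let $n=\lceil2cm/\log_2D\rceil$, and choose $g$ and $\ell$ as above. The variables hold $\ell\lfloor\log_2|B|\rfloor=(1-o(1))\,n\log_2D$ bits, which is at least $cm$ for large $m$. So a program of polynomial size simulates the machine on a given input, keeping its state and head positions in the location. Lemma 15 turns this program, in polynomial time, into an equivalent game with at most $n$ states.

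For $\varepsilon=1/(4c)$, the supposed algorithm would decide the language in time $2^{m/2}m^{O(1)}$, a contradiction. ∎

## 8 Conclusion

Pushdown games can be played in finite time for every $\omega$-regular winning condition. For a fixed condition with a neutral color, one integer gives the exact exponential growth of the threshold. It also gives the time needed to solve the games, up to an absolute constant in the exponent.

Three questions remain open. Without a neutral color, a search through the stack changes the outcome stored in the play, and we do not know the exact growth. Our lower bounds use polynomially many stack symbols, so the base for a fixed stack alphabet may be smaller. Finally, Lemma 10 holds on all game graphs, and it may help to determine the thresholds for the higher-order systems of [10].

## References

[1] B. Abu Radi, O. Kupferman. Minimization and canonization of GFG transition-based automata. *LMCS* 18(3), 2022.

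[2] C. S. Calude, S. Jain, B. Khoussainov, W. Li, F. Stephan. Deciding parity games in quasipolynomial time. *STOC* 2017.

[3] A. Casares, T. Colcombet, N. Fijalkow. Optimal transformations of games and automata using Muller conditions. *ICALP* 2021.

[4] A. Casares, C. Löding, I. Walukiewicz. Layered automata: a canonical model for automata over infinite words. Preprint, 2026.

[5] A. Casares, P. Ohlmann. Positional ω-regular languages. *LICS* 2024.

[6] A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.

[7] E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS* 1991.

[8] J. Fearnley, M. Zimmermann. Playing Muller games in a hurry. *GandALF* 2010. arXiv:1006.1410.

[9] W. Fridman, M. Zimmermann. Playing pushdown parity games in a hurry. *GandALF* 2012. arXiv:1210.2458.

[10] M. Hague, R. Meyer, S. Muskalla, M. Zimmermann. Parity to safety in polynomial time for pushdown and collapsible pushdown systems. *MFCS* 2018. arXiv:1805.02963.

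[11] D. Kuperberg, M. Skrzypczak. On determinisation of good-for-games automata. *ICALP* 2015.

[12] D. A. Martin. Borel determinacy. *Annals of Mathematics* 102(2), 1975.

[13] R. McNaughton. Playing infinite games in finite time. In *A Half-Century of Automata Theory*, World Scientific, 2000.

[14] P. Ohlmann. Characterizing positionality in games of infinite duration over infinite graphs. *TheoretiCS* 2, 2023.

[15] P. Parys. Higher-order model checking step by step. *ICALP* 2021. arXiv:2105.01861.

[16] I. Walukiewicz. Pushdown processes: games and model-checking. *Information and Computation* 164(2), 2001.

[17] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science* 200, 1998.
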